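# Masking of asymmetry of innovations by outliers in autoregression

Claude

*Autonomous unpublished manuscript*

**Abstract**

A stationary linear $AR(p)$ sequence with coefficient vector $\beta$ is observed with i.i.d. additive outliers. Their distribution is unknown and their intensity is at most $\Gamma n^{-1/2}$. We ask how much asymmetry of the innovation law $G$, measured by $a(G)=\sup_A|G(A)-G(-A)|$, the outliers can hide. The alternatives are local mixtures of two fixed laws with zero means and finite variances. We show that the worst-case threshold is $K(\beta)\Gamma n^{-1/2}$, where $0<K(\beta)\le 2$ for every order $p$.

Below the threshold we construct smooth alternatives against which no test has asymptotic power above its level. In the underlying example, two contaminated autoregressions, one with symmetric and one with asymmetric innovations, have exactly the same law. Above the threshold a single test of omega-square type, which uses only $\Gamma$, has limiting error probabilities $O(1/\Gamma)$ for each fixed pair of mixture components.

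The constant depends on the arithmetic of the coefficients. It equals $2$ for almost all $\beta$, and for all $\beta\ne\pm1/2$ when $p=1$, whereas $K(1/2)\le 2/3$.

## 1. Introduction and statement of the problem

Let $\{u_t\}$ be the stationary solution of
$$u_t=\beta_1u_{t-1}+\dots+\beta_pu_{t-p}+\varepsilon_t,\qquad t\in\mathbb Z. \tag{1.1}$$
The innovations $\varepsilon_t$ are i.i.d. with law $G$, zero mean and finite variance. We always assume that $1-\sum_j\beta_jz^j\neq0$ for $|z|\le1$. The observations are
$$y_t=u_t+\eta_t,\qquad t=1-p,\dots,n. \tag{1.2}$$
Here the $\eta_t$ are i.i.d., independent of $\{u_t\}$, with law $(1-\gamma_n)\delta_0+\gamma_n\Pi$, where $\gamma_n=\min\{1,\gamma n^{-1/2}\}$. The outlier law $\Pi$ is arbitrary and $0\le\gamma\le\Gamma$. This is the local form of the additive outlier scheme of [12].

The hypothesis $\mathbb S$ states that $G$ is symmetric about zero. The local alternative $\mathbb A_n(\rho)$ states that
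$$G=A_n:=(1-\rho_n)P+\rho_nQ,\qquad \rho_n=\min\{1,\rho n^{-1/2}\}, \tag{1.3}$$
where $P$ is symmetric and $Q$ is not. We use two conditions from [3].

**Condition (i).** $P$ and $Q$ are centred and have finite second moments.

**Condition (ii).** $P$ and $Q$ have differentiable densities with bounded derivatives.

For a finite real measure $\mu$, let $\|\mu\|$ be its total variation norm and $\hat\mu(s)=\int e^{isx}\mu(dx)$. Let $\mu_{[c]}$ be its image under $x\mapsto cx$, and $\tilde\mu=\mu_{[-1]}$. We call $\mu$ odd if $\tilde\mu=-\mu$. Put
$$a(G)=\tfrac12\|G-\tilde G\|,\qquad b_0=1,\quad b_j=-\beta_j,\qquad B=\sum_{j=0}^pb_j>0,\qquad R=\sum_{j=0}^p|b_j|.$$
Then $a(A_n)=\rho_na(Q)$.

Boldin and Shabakaeva [3] test $\mathbb S$ by comparing the numbers of residuals in $I_k$ and in $-I_k$, where the intervals $I_1,\dots,I_m$ partition $(0,\infty)$ and $P(I_k)>0$. Their analysis rests on the expansion of the residual empirical distribution function, see [1, 2]. Under Conditions (i)–(ii) and with an $n^{1/2}$-consistent estimator of $\beta$, their statistic is asymptotically chi-square with $m$ degrees of freedom and noncentrality
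$$\sum_{k=1}^m\frac{[\mu(I_k)-\mu(-I_k)]^2}{2P(I_k)},\qquad \mu=\rho Q+\gamma\sum_{j=0}^pP*\Pi_{[b_j]}. \tag{1.4}$$
They deduce that outliers change the limiting power by $O(\gamma)$ [3, (3.11)].

Each outlier enters (1.4) $p+1$ times. For almost all $\beta$, this test can therefore be blind to alternatives with $\rho a(Q)$ arbitrarily close to $2(p+1)\Gamma$ (Remark 4.1). Our problem is to find how far this can be improved when all tests are allowed. The answer is that $2(p+1)$ can be replaced by a constant $K(\beta)\in(0,2]$, and by nothing smaller.

The constant is defined and studied in Section 2. In Section 3 we construct, for each $c<K(\beta)$, undetectable alternatives with $\rho a(Q)>c\Gamma$ that satisfy Conditions (i)–(ii). It follows that the bound $O(\gamma)$ cannot become $o(\gamma)$ for any test with local power against them. In Section 4 we give a test that, under Condition (i), detects every fixed pair $P,Q$ when the ratio $\rho a(Q)/\Gamma$ is fixed above $K(\beta)$ and $\Gamma$ is large.

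The closest results on identification are those of Gassiat, Le Corff and Lehéricy [6]. They identify a dependent hidden sequence, up to translation, under additive noise of unknown law, assuming light tails and a dependence condition. Our example shows that finiteness of all moments is not enough, even for a linear autoregression with rare noise.

Zeros of characteristic functions are a known obstacle to identification from linear forms [5, 10]. Multiplying a band-limited density by a trigonometric polynomial and changing its phases is a device from the theory of higher-order autocorrelations [7, 14]. For independent data, thresholds caused by overlapping contamination neighbourhoods go back to Huber [8], and band-limited laws give lower bounds under mean-shift contamination [4]. Minimizing over the characteristic function of the contamination is used in [9], and Fourier methods for that model also appear in [11]. To our knowledge, the exact masking in (1.1)–(1.2), its sharp constant and the dependence of that constant on $\beta$ are new.

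## 2. The masking constant

On summable sequences define
$$(Ls)_t=\sum_{j=0}^pb_js_{t+j}.$$
This operator is invertible: $(L^{-1}v)_t=\sum_{k\ge0}\psi_kv_{t+k}$, where $u_t=\sum_{k\ge0}\psi_k\varepsilon_{t-k}$ and the $\psi_k$ decay geometrically.

Let $\mathcal L(G,H)$ be the law of the whole sequence $\{y_t\}_{t\in\mathbb Z}$ when $\varepsilon_t\sim G$ and $\eta_t\sim H$. For finitely supported $v$, its characteristic function is
$$\Phi(v)=E\exp\Big(i\sum_tv_ty_t\Big)=\prod_t\hat G(s_t)\prod_t\hat H(v_t),\qquad s=L^{-1}v. \tag{2.1}$$
We look for a change of the second product that is cancelled by a change of the first. This leads to the following definition.

Let $\mathcal F$ be the class of functions $h:\mathbb R\to\mathbb C$ that, on every finite set, are limits of transforms $\hat\nu$ of odd real measures with $\|\nu\|\le2$. Such functions are odd and purely imaginary. Let $f(x)=\sum_kf_ke^{-ikx}$ be an even nonnegative trigonometric polynomial with $f_0=1$ and spectrum $S=\{k\in\mathbb Z:f_k\ne0\}$. We call $(f,h)$ *admissible* if $h\in\mathcal F$ and
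$$\sum_th\big((Ls)_t\big)=\sum_th(Bs_t)\quad\text{for all finitely supported $s$ with values in }S. \tag{2.2}$$
Writing $\langle\cdot\rangle$ for the mean over a period, put
$$f^h(x)=\sum_kf_kh(Bk)e^{-ikx},\qquad K(\beta)=\sup\big\{\langle|f^h|\rangle:\ (f,h)\text{ admissible}\big\}.$$
The polynomial $f^h$ is real and odd.

**Condition (N).** For some $j\in\{0,\dots,p\}$, the number $2b_j$ is not an integer linear combination of the $b_l$, $l\ne j$.

This condition fails only on a subset of a countable union of hyperplanes. For $p=1$ it fails exactly at $\beta=\pm1/2$.

To treat some of the exceptional points we need a lemma.

**Lemma 2.1.** *Let $\alpha_j=\pm2^{p-j}$, $0\le j\le p$, and let $g:\mathbb Z\to\mathbb C$ be odd. Suppose that for some constant $C$*
$$\sum_tg\Big(\sum_{j=0}^p\alpha_je_{t+j}\Big)=C\sum_te_t$$
*for all finitely supported sequences $e_t\in\{0,\pm1\}$. Then $g(y)=yg(1)$ for $|y|\le2^{p+1}-1$.*

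*Proof.* We use induction on $p$. The case $p=0$ is oddness.

Let $p\ge1$ and take sequences supported on $\{0,\dots,p\}$. Only the term $t=0$ depends on both $e_0$ and $e_p$, so its mixed difference in these two variables vanishes. The sum $x=\sum_{0<j<p}\alpha_je_j$ runs over all even integers with $|x|\le2^p-2$. Hence $\Delta(y)=g(y+2^p)-g(y)$ satisfies $\Delta(x\pm1)=\Delta(x)$ for these $x$. Thus $\Delta$ is constant on $|y|\le2^p-1$.

Subtracting a linear function from $g$ changes only $C$, so we may assume that this constant is zero. By oddness,
$$g(y\pm2^p)=g(y),\qquad |y|\le2^p-1.$$
The summand $j=0$ can now be dropped from the hypothesis. By induction, $g(y)=yg(1)$ for $|y|\le2^p-1$. Since $g(2^p-1)=g(-1)$, we get $g(1)=0$. The last display then gives $g(y)=0$ for $|y|\le2^{p+1}-1$. ∎

**Theorem 2.1.**

$1^0$. *For every $\beta$,*
$$\frac4\pi\cdot\frac BR\le K(\beta)\le2 .$$

$2^0$. *Under Condition (N), $K(\beta)=2$.*

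$3^0$. *If $|\beta_j|=2^{-j}$ for $j=1,\dots,p$, then $K(\beta)\le 2B/R$.*

*Proof.* $1^0$. For $h\in\mathcal F$ and any real $c$,
$$\Big\langle\Big|\sum_kf_kh(ck)e^{-ikx}\Big|\Big\rangle\le2. \tag{2.3}$$
Indeed, for $h=\hat\nu$ the sum equals $f*\nu_{[c]}$, and the general case follows by passing to the limit. Taking $c=B$ gives $K(\beta)\le2$.

For the lower bound we use the triangular wave from the classical proof of Bernstein's inequality:
$$h(v)=\frac{8}{\pi^2}\sum_{m\ge0}\frac{(-1)^m}{(2m+1)^2}\;2i\sin\frac{(2m+1)\pi v}{2R}.$$
It is the transform of an odd measure of norm $2$, and $h(v)=2iv/R$ for $|v|\le R$. Take $f=1+\cos x$. For $s_t\in\{0,\pm1\}$ we have $|(Ls)_t|\le R$ and $\sum_t(Ls)_t=B\sum_ts_t$, so (2.2) holds. Here $f^h=(2B/R)\sin x$, and $\langle|f^h|\rangle=4B/(\pi R)$.

$2^0$. Let $j$ be as in Condition (N). Characters separate the points of the discrete group $\mathbb R/\sum_{l\ne j}\mathbb Zb_l$. So there is a character $\chi$ of $\mathbb R$, possibly discontinuous, such that
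$$\chi(b_l)=1\quad(l\ne j),\qquad \chi(b_j)=e^{i\vartheta},\qquad e^{2i\vartheta}\ne1.$$
By Kronecker's theorem [13, §1.8], on any finite set every character of $\mathbb R$ is a limit of characters $v\mapsto e^{i\xi v}$. Hence $h=\chi-\bar\chi\in\mathcal F$.

For integer sequences, $\chi((Ls)_t)=e^{i\vartheta s_{t+j}}=\chi(Bs_{t+j})$. Thus (2.2) holds for every $f$, and
$$f^h(x)=f(x-\vartheta)-f(x+\vartheta).$$
The points $\pm\vartheta$ are distinct on the circle. For Fejér kernels $f$ of growing degree we therefore get $\langle|f^h|\rangle\to2$.

$3^0$. Let $(f,h)$ be admissible and $k\in S$. By (2.2) with $s_t=ke_t$, Lemma 2.1 applies to $\alpha_j=2^pb_j$ and $g(y)=h(2^{-p}ky)$. The numbers $2^pB\le 2^pR=2^{p+1}-1$ are positive integers. Hence $h(Bk)=(B/R)h(Rk)$, and (2.3) with $c=R$ completes the proof. ∎

**Remark 2.1.** For $\beta_j=2^{-j}$ the theorem gives
$$\frac{4/\pi}{2^{p+1}-1}\le K(\beta)\le\frac{2}{2^{p+1}-1},$$
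while $K=2$ at almost all nearby points. So $K$ is discontinuous for every $p$, and the lower bound in $1^0$ is attained up to the factor $\pi/2$.

We have not found the exact value of $K$ when Condition (N) fails. For $p=1$ this leaves two points, where $K(1/2)\in[4/(3\pi),2/3]$ and $K(-1/2)\in[4/\pi,2]$.

## 3. Testing symmetry below the threshold

We now turn an admissible pair into probability laws on the line. The first step is a version of Wiener's lemma on local modification of Fourier transforms, cf. [13, §2.6].

**Lemma 3.1.** *Let $h\in\mathcal F$ and $0<\theta<1$, and let $Z=-Z$ be a finite set. There are $\sigma>0$ and an odd real measure $\nu$ with a Schwartz density such that $\|\nu\|<2$ and*
$$\hat\nu(v)=\theta h(z)\qquad\text{whenever } z\in Z,\ |v-z|\le\sigma.$$

*Proof.* Given $\epsilon>0$, choose an odd measure $\mu$ with $\|\mu\|\le2\theta$ and $|\hat\mu-\theta h|<\epsilon$ on $Z$. After truncation and smoothing we may assume that $\mu$ has a smooth compactly supported density.

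Let $\kappa$ be an even real Schwartz function with $\hat\kappa=1$ on $[-1,1]$ and $\hat\kappa=0$ outside $[-2,2]$. For $3\sigma$ smaller than all gaps of $Z$, define
$$\hat\nu(v)=\hat\mu(v)+\sum_{z\in Z}\big[\theta h(z)-\hat\mu(v)\big]\,\hat\kappa\Big(\frac{v-z}\sigma\Big).$$
This Schwartz function is odd and purely imaginary, and it has the required values.

The function $[\hat\mu(z)-\hat\mu(v)]\hat\kappa((v-z)/\sigma)$ is the transform of
$$e^{-izx}\int e^{izu}\,\sigma\big[\kappa(\sigma x)-\kappa(\sigma x-\sigma u)\big]\mu(du).$$
Consequently
$$\|\nu\|\le2\theta+|Z|\Big(\epsilon\|\kappa\|_{L^1}+\int\|\kappa-\kappa(\cdot-\sigma u)\|_{L^1}\,|\mu|(du)\Big).$$
This is less than $2$ if first $\epsilon$ and then $\sigma$ is chosen small enough. ∎

Fix $0<c<K(\beta)$ and an admissible pair with $\langle|f^h|\rangle>c$. Replace it by $(\theta f+1-\theta,\ \theta h)$ with $\theta<1$ close to $1$. This preserves $S$ and (2.2), and multiplies $f^h$ by $\theta^2$. We may therefore assume that $\min f>0$ and $\langle|f^h|\rangle>c$, and that Lemma 3.1 provides $\nu$ with
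$$\hat\nu(v)=h(z)\quad\text{for }|v-z|\le\sigma,\quad z\in Z:=b_0S+\dots+b_pS. \tag{3.1}$$

*The outliers.* Let $\nu^+$ be the positive part of $\nu$, and put
$$\Pi=\nu^++(1-\|\nu\|/2)\,\mathcal N(0,1).$$
This is a probability law with a positive density and all moments, and $\Pi-\tilde\Pi=\nu$.

Let $\mathcal H(\tau)$ be the set of laws with an atom of mass at least $1-\tau$ at zero. Define the compound Poisson law $H_\tau$ by $\hat H_\tau=\exp\{\tau(\hat\Pi-1)\}$. Since $e^{-\tau}\ge1-\tau$, both $H_\tau$ and $\tilde H_\tau$ lie in $\mathcal H(\tau)$. The ratio of their characteristic functions is $e^{\tau\hat\nu}$.

*The innovations.* Let $w$ be an even positive Schwartz probability density with $\hat w=0$ outside $[-1,1]$. For example, convolve the normal density with $\varphi^2$, where $\varphi$ is real and even, $\int\varphi^2=1$ and $\hat\varphi\in C_c^\infty(-\frac12,\frac12)$. Put $w_\ell(x)=\ell w(\ell x)$. As $\ell\to0$, periodic averaging gives $\int w_\ell|f^h|\to\langle|f^h|\rangle$. Fix $\ell<\min\{1/2,\sigma/R\}$ such that $\int w_\ell|f^h|>c$.

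For small $r\ge0$ the real polynomial $\sum_kf_ke^{rh(Bk)}e^{-ikx}$ is positive. Let $G_r$ have as its density the product of this polynomial and $w_\ell$. Then
$$\hat G_r(s)=\sum_kf_ke^{rh(Bk)}\,\hat w\Big(\frac{s-k}\ell\Big), \tag{3.2}$$
and the summands have disjoint supports. Near zero $\hat G_r(s)=\hat w(s/\ell)$, so $G_r$ is a probability law with zero mean.

Choose $\lambda>\max(|f^h|/f)$ and put
$$P(dx)=G_0(dx)=w_\ell f\,dx,\qquad Q(dx)=w_\ell\,(f+\lambda^{-1}f^h)\,dx.$$
For the same reason, $Q$ is a probability law with zero mean. All these densities are positive Schwartz functions, so Conditions (i)–(ii) hold. Moreover,
$$\lambda a(Q)=\int w_\ell|f^h|>c,\qquad \frac{dG_r}{d[(1-\lambda r)P+\lambda rQ]}=1+O(r^2) \tag{3.3}$$
uniformly on $\mathbb R$ as $r\to0$.

**Lemma 3.2.** *For all sufficiently small $r,\tau\ge0$,*
$$\mathcal L(G_r,H_\tau)=\mathcal L(G_{r+\tau},\tilde H_\tau).$$

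*Proof.* We compare the two functions (2.1). If some $s_t$ is at distance more than $\ell$ from $S$, both vanish by (3.2).

Otherwise $|s_t-k_t|\le\ell$ for unique $k_t\in S$, and $k$ is finitely supported because $s$ is summable. Then $|v_t-(Lk)_t|\le R\ell\le\sigma$. By (3.1) and (2.2),
$$\sum_t\hat\nu(v_t)=\sum_th\big((Lk)_t\big)=\sum_th(Bk_t).$$
Replacing $H_\tau$ by $\tilde H_\tau$ multiplies (2.1) by $\exp\{-\tau\sum_t\hat\nu(v_t)\}$. By (3.2), replacing $G_r$ by $G_{r+\tau}$ multiplies it by $\exp\{\tau\sum_th(Bk_t)\}$. These factors cancel. ∎

It remains to return to the scheme (1.2)–(1.3), where $P,Q,\Pi$ do not depend on $n$. Let $\mathbf P_n(\rho,\gamma,\Pi)$ be the law of $(y_{1-p},\dots,y_n)$ in that scheme.

**Lemma 3.3.** *Fix $\rho,\gamma\ge0$, and let $r=\rho n^{-1/2}/\lambda$ and $\tau=\gamma n^{-1/2}$. The total variation distance between $\mathbf P_n(\rho,\gamma,\Pi)$ and the law of the sample under $\mathcal L(G_r,H_\tau)$ tends to zero. The same holds with $\tilde\Pi$ and $\tilde H_\tau$.*

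*Proof.* The sample is a fixed function of three independent vectors:
$$(\varepsilon_1,\dots,\varepsilon_n),\qquad(\eta_{1-p},\dots,\eta_n),\qquad(u_{1-p},\dots,u_0).$$
We compare their laws in turn. The squared Hellinger distance is subadditive over products. For the first two vectors it is therefore enough to show that it is $o(1/n)$ for one coordinate.

For the innovations it is $O(r^4)=O(n^{-2})$ by (3.3).

For the outliers, the atoms $1-\tau$ and $e^{-\tau}$ contribute $O(\tau^4)$. Let $g>0$ be the density of $\Pi$. The continuous parts have densities $\tau g$ and $e^{-\tau}\sum_{k\ge1}\tau^kg^{*k}/k!$. For $\tau\le1$ these differ by at most $\tau^2g_1$, where $g_1=\sum_{k\ge1}g^{*k}/k!\in L^1$. Since $(\sqrt x-\sqrt y)^2\le\min\{|x-y|,(x-y)^2/x\}$, their contribution is at most
$$\tau^2\int\min\{g_1,\ \tau g_1^2/g\}\,dx.$$
This is $o(1/n)$ by dominated convergence.

Finally, $(u_{1-p},\dots,u_0)=X+Y$, where $X$ is an invertible linear image of $(\varepsilon_{1-p},\dots,\varepsilon_0)$ and $Y$ is a series in the earlier innovations. Both $A_n$ and $G_r$ converge to $P$ in total variation and have bounded variances. Under either sequence of laws, $X$ therefore converges in total variation and $Y$ converges weakly, in both cases to their laws under $P$. The limit of $X$ has a density, and translations are continuous in $L^1$. Hence $X+Y$ converges in total variation to the same limit under both sequences. ∎

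Lemmas 3.2 and 3.3 give part $1^0$ of the following theorem. Part $2^0$ is Lemma 3.2 with $r=0$, since $a(G_\tau)=\tau\lambda a(Q)+O(\tau^2)$ by (3.3).

**Theorem 3.1.** *Let $0<c<K(\beta)$. There are $\lambda>0$ and laws $P,Q,\Pi$ with positive densities and all moments, such that $P$ is symmetric, Conditions (i)–(ii) hold, $\lambda a(Q)>c$, and the following statements are true.*

$1^0$. *For all $\rho,\gamma\ge0$,*
$$\big\|\mathbf P_n(\rho,\gamma,\Pi)-\mathbf P_n(\rho+\lambda\gamma,\gamma,\tilde\Pi)\big\|\to0,\qquad n\to\infty. \tag{3.4}$$

$2^0$. *For every sufficiently small $\tau>0$ there are $H\in\mathcal H(\tau)$ and a centred law $G$ with a Schwartz density such that*
$$a(G)>c\tau,\qquad\mathcal L(P,H)=\mathcal L(G,\tilde H).$$

Take $\rho=0$ and $\gamma=\Gamma$ in (3.4). If a test has asymptotic level $\alpha$ under the outliers $\Pi$, then its asymptotic power against $\mathbb A_n(\lambda\Gamma)$ under the outliers $\tilde\Pi$ is at most $\alpha$. This holds for every $\Gamma$, even if the test is allowed to use $\beta$, $P$ and $Q$.

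**Remark 3.1.** The order $O(\gamma)$ in [3, (3.11)] is optimal among all tests. Suppose that, for the $P$ and $Q$ of Theorem 3.1, a sequence of tests has limiting power $W(\rho,\gamma,\cdot)$. Let $W_0(\rho)$ be its value without outliers, and put
$$\omega(\gamma)=\sup_{\rho,\Pi'}|W(\rho,\gamma,\Pi')-W_0(\rho)|.$$
By (3.4), $|W_0(\rho+\lambda\gamma)-W_0(\rho)|\le2\omega(\gamma)$. Dividing $[0,\rho]$ into equal steps gives
$$\limsup_{\gamma\to0}\frac{\omega(\gamma)}{\gamma}\ge\frac\lambda2\,\sup_{\rho>0}\frac{|W_0(\rho)-W_0(0)|}{\rho}.$$
So $\omega(\gamma)=o(\gamma)$ forces the power against these alternatives to equal the level, even on clean data.

## 4. Testing symmetry above the threshold

Under $\mathbb S$ the first product in (2.1) is real. Our statistic measures how nearly the empirical characteristic function can be made real by removing the phase of a permitted outlier law.

For $v\in\mathbb R^d$ put
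$$\hat\Phi_n(v)=\frac1n\sum_{t=0}^{n-d}X_t(v),\qquad X_t(v)=\exp\Big(i\sum_{j=1}^dv_jy_{t+j}\Big),$$
where an empty sum is zero. We identify $v$ with a sequence supported on $\{1,\dots,d\}$ and write $|v|_1=\sum_j|v_j|$.

Let $\Lambda$ be the probability measure on the disjoint union of the spaces $\mathbb R^d$, $d\ge1$, that equals $2^{-d}$ times the standard normal law on $\mathbb R^d$. Let $\|\cdot\|_2$ be the norm of $L^2(\Lambda)$. The test statistic is
$$T_n=n\inf_{H\in\mathcal H(\Gamma n^{-1/2})}\Big\|\operatorname{Im}\Big\{\hat\Phi_n(v)\prod_{j}\overline{\hat H(v_j)}\Big\}\Big\|_2^2,$$
and the critical region is
$$T_n>\Gamma. \tag{4.1}$$
The statistic is measurable, being an infimum of continuous functions of the data. It uses neither $p$ nor an estimator of $\beta$.

**Lemma 4.1.** *Let $\zeta_n=n^{1/2}\|\hat\Phi_n-\Phi\|_2$. Under $\mathcal L(G,H)$, for all $n$ and $H$,*
$$E\zeta_n^2\le C(\beta)\,(1+E|\varepsilon_1|).$$

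*Proof.* For $k\ge d$, remove from $X_k$ all innovations with index at most $d$. The resulting variable is independent of $X_0$. Its $L^1$ distance from $X_k$ is at most $|v|_1E|\varepsilon_1|\sum_{l>k-d}|\psi_l|$, so $|\operatorname{Cov}(X_0,X_k)|$ is at most twice this quantity. For $k<d$ the covariance is at most $1$ in modulus. The bias of $\hat\Phi_n(v)$ is at most $\min\{1,d/n\}$. Hence
$$nE|\hat\Phi_n(v)-\Phi(v)|^2\le3d+4|v|_1E|\varepsilon_1|\sum_ll|\psi_l|.$$
It remains to integrate with respect to $\Lambda$. ∎

**Lemma 4.2.** *Let $P$ be symmetric, let Condition (i) hold, and let $\lambda a(Q)>K(\beta)$. There is $D>0$ with the following property. For all sufficiently small $\tau$ and all $H,H'\in\mathcal H(\tau)$, the characteristic function $\Phi$ of $\mathcal L\big((1-\lambda\tau)P+\lambda\tau Q,\,H'\big)$ satisfies*
$$\Big\|\operatorname{Im}\Big\{\Phi(v)\prod_j\overline{\hat H(v_j)}\Big\}\Big\|_2\ge D\tau.$$

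*Proof.* **Step 1: linearization.** Write $H=(1-\tau)\delta_0+\tau\Pi$ and $H'=(1-\tau)\delta_0+\tau\Pi'$. By (2.1), the expression in braces is a product of factors that are affine in $\tau$. They are bounded by $1$ in modulus for $\tau\le\min\{1,1/\lambda\}$.

Since $|\hat Q(x)-\hat P(x)|\le C|x|$, the moduli of their slopes sum to at most $C(d+|v|_1)$. The second derivative of the product is bounded by the square of this sum. As $\hat P$ is real, Taylor's formula gives, uniformly in $\Pi$ and $\Pi'$,
$$i\operatorname{Im}\Big\{\Phi(v)\prod_j\overline{\hat H(v_j)}\Big\}=\tau M_\nu(v)+O\big(\tau^2(d+|v|_1)^2\big),$$
where
$$M_\nu(v)=\lambda\sum_t\hat q(s_t)\prod_{t'\ne t}\hat P(s_{t'})-\Big(\prod_t\hat P(s_t)\Big)\sum_j\hat\nu(v_j),\qquad s=L^{-1}v.$$
Here $q=(Q-\tilde Q)/2$, so $\|q\|=a(Q)$. The measure $\nu$ is the odd part of $\Pi-\Pi'$, so $\|\nu\|\le2$.

The remainder is $O(\tau^2)$ in $L^2(\Lambda)$. It therefore suffices to show that $\inf\|M_\nu\|_2>0$, where the infimum is over odd $\nu$ with $\|\nu\|\le2$.

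**Step 2: compactness.** Suppose that $\|M_{\nu_k}\|_2\to0$. Along a subsequence, $\nu_k$ converges in the weak* topology of $C_0(\mathbb R)^*$ to an odd measure $\nu$ with $\|\nu\|\le2$. For $g\in L^1(\mathbb R)$ we have $\hat g\in C_0$, and so
$$\int g\,\hat\nu_k\,dx=\int\hat g\,d\nu_k\to\int g\,\hat\nu\,dx.$$
Consequently $\int\phi M_{\nu_k}d\Lambda\to\int\phi M_\nu\,d\Lambda$ for every bounded measurable $\phi$ supported on one $\mathbb R^d$. Thus $M_\nu=0$ almost everywhere. By continuity, $M_\nu=0$ everywhere.

**Step 3: the functional equation.** We may substitute $v=Ls$ for any finitely supported $s$, after a shift of indices. If all $\hat P(s_t)\ne0$, we obtain
$$\sum_t\hat\nu\big((Ls)_t\big)=\sum_t\lambda\hat q(s_t)/\hat P(s_t). \tag{4.2}$$
Let $\hat P(x)\ne0$. Take $s_t=x$ for $1\le t\le N$ and $s_t=0$ otherwise. The left side of (4.2) is then $N\hat\nu(Bx)+O(1)$. Letting $N\to\infty$ gives
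$$\lambda\hat q(x)=\hat P(x)\hat\nu(Bx). \tag{4.3}$$
If $\hat P(x)=0$, take the sequence $s$ whose only nonzero entry is $x$. Then $0=M_\nu(Ls)=\lambda\hat q(x)$.

So (4.3) holds for all $x$. By (4.2), the function $\hat\nu$ satisfies equation (2.2) for sequences with values in $\{\hat P\ne0\}$.

**Step 4: passage to the circle.** Let $F_N$ be the Fejér kernel with $\langle F_N\rangle=1$. For $\ell>0$ put
$$f(x)=\int F_N(x-\ell u)P(du),\qquad h(v)=\hat\nu(\ell v).$$
Then $f_k=(1-|k|/N)_+\hat P(\ell k)$, so $(f,h)$ is admissible by Step 3. By (4.3),
$$f^h(x)=\lambda\int F_N(x-\ell u)\,q(du).$$
As $N\to\infty$, the measures $f^h\,dx/2\pi$ converge weakly to the image of $\lambda q$ under $u\mapsto\ell u\bmod2\pi$. This map is injective on $|u|<\pi/\ell$. Lower semicontinuity of the norm gives
$$K(\beta)\ge\lambda\big(\|q\|-2|q|\{u:|u|\ge\pi/\ell\}\big).$$
Letting $\ell\to0$ yields $K(\beta)\ge\lambda a(Q)$, a contradiction. ∎

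**Theorem 4.1.** *Let $P$ be symmetric and let Condition (i) hold.*

$1^0$. *There is $C=C(\beta,P)$ such that, under $\mathbb S$ with $G=P$, for all $n$ and $\Gamma>0$,*
$$\sup_{\gamma\le\Gamma,\ \Pi}\Pr(T_n>\Gamma)\le C/\Gamma.$$

$2^0$. *Let $\lambda a(Q)>K(\beta)$. There is $C=C(\beta,P,Q,\lambda)$ such that, for all $\Gamma>0$ and $\rho\ge\lambda\Gamma$, under $\mathbb A_n(\rho)$,*
$$\limsup_{n\to\infty}\ \sup_{\gamma\le\Gamma,\ \Pi}\Pr(T_n\le\Gamma)\le C/\Gamma.$$

*Proof.* $1^0$. Take for $H$ the true law of $\eta_t$. Then $\Phi(v)\prod_j\overline{\hat H(v_j)}$ is real, so $T_n\le\zeta_n^2$. Apply Lemma 4.1 and Markov's inequality.

$2^0$. Put $\tau=\rho n^{-1/2}/\lambda\ge\Gamma n^{-1/2}$. The true law of $\eta_t$ and all laws in the definition of $T_n$ belong to $\mathcal H(\tau)$. For large $n$, Lemma 4.2 and the triangle inequality give
$$T_n^{1/2}\ge D\Gamma-\zeta_n.$$
If $\Gamma\ge4/D^2$, the event $T_n\le\Gamma$ implies $\zeta_n^2\ge\Gamma$, and Lemma 4.1 applies. For smaller $\Gamma$ the bound is trivial once $C\ge4/D^2$. ∎

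Theorems 3.1 and 4.1 show that $K(\beta)$ is the exact worst-case threshold for the ratio $\rho a(Q)/\Gamma$. At any fixed ratio above it, both limiting errors of test (4.1) tend to zero as $\Gamma\to\infty$. At ratios arbitrarily close to it, there are $P$ and $Q$ for which the worst-case errors of every test have asymptotic sum at least one, for every $\Gamma$. The constants in Theorem 4.1 depend on $\beta$, $P$ and $Q$, and we do not claim that test (4.1) has optimal power at a given $\Gamma$.

We end with two remarks.

**Remark 4.1.** Suppose that $b_l+b_j\ne0$ for all $l,j$, including $l=j$. We show that outliers can then hide a ratio arbitrarily close to $2(p+1)$ from the test of [3].

Let $P$ be logistic. Let $\Pi$ be the centred law on the two points $x_0$ and $-\varkappa x_0$, where $\varkappa>0$ differs from all ratios $b_l/b_j$. Put
$$Q=P+\lambda^{-1}\sum_{j=0}^pP*\big(\Pi_{[b_j]}-\Pi_{[-b_j]}\big).$$
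A shifted logistic density is bounded by a multiple of the original one. So for large $\lambda$, $Q$ is a probability law, and Conditions (i)–(ii) hold. The measures $\sum_j\Pi_{[b_j]}$ and $\sum_j\Pi_{[-b_j]}$ have disjoint supports, whence $\lambda a(Q)\to2(p+1)$ as $x_0\to\infty$.

For the parameter values $(0,\gamma,\Pi)$ and $(\lambda\gamma,\gamma,\tilde\Pi)$, the measures $\mu$ in (1.4) differ by the symmetric measure $\lambda\gamma P$. The Pearson statistic thus has the same limit law in both cases, for every choice of cells. For almost all $\beta$, passing to arbitrary tests lowers the constant $2(p+1)$ to exactly $2$.

**Remark 4.2.** When $\beta\ne0$, the intervals of zeros of $\hat P$ in Theorem 3.1 are unavoidable. Suppose that $\{\hat P\ne0\}$ is dense, and let $j\ge1$ be the last index with $b_j\neq0$. Apply (4.2) to sequences supported on $\{0,j\}$ and take the mixed difference. By continuity,
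$$\hat\nu(x+b_jx')=\hat\nu(x)+\hat\nu(b_jx')\qquad\text{for all }x,x'.$$
A bounded additive function vanishes, so $q=0$ by (4.3). Hence, for such $P$, Lemma 4.2 and Theorem 4.1 hold for every asymmetric $Q$ and every $\lambda>0$. This agrees with the identification results of [5, 6].

## References

1. M. V. Boldin. On stochastic expansions of empirical distribution function of residuals in autoregression schemes. arXiv:2108.05903, 2021.
2. M. V. Boldin, M. N. Petriev. On the empirical distribution function of residuals in autoregression with outliers and Pearson's chi-square type tests. *Math. Methods Statist.* 27 (2018), no. 4.
3. M. V. Boldin, A. R. Shabakaeva. Testing of symmetry of innovations in autoregression. arXiv:2207.04315, 2022.
4. I. Diakonikolas, G. Iakovidis, D. M. Kane, S. Liu. Sample complexity bounds for robust mean estimation with mean-shift contamination. arXiv:2602.22130, 2026.
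5. K. Evdokimov, H. White. Some extensions of a lemma of Kotlarski. *Econometric Theory* 28 (2012), 925–932.
6. É. Gassiat, S. Le Corff, L. Lehéricy. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *J. Mach. Learn. Res.* 21 (2020); arXiv:1902.01070.
7. P. Jaming, M. N. Kolountzakis. Reconstruction of functions from their triple correlations. *New York J. Math.* 9 (2003), 149–164.
8. P. J. Huber. A robust version of the probability ratio test. *Ann. Math. Statist.* 36 (1965), 1753–1758.
9. S. Kotekal, C. Gao. Optimal estimation of the null distribution in large-scale inference. *IEEE Trans. Inform. Theory* 71 (2025).
10. I. Kotlarski. On characterizing the gamma and the normal distribution. *Pacific J. Math.* 20 (1967), 69–76.
11. A. Kalavasis, P. K. Kothari, S. Li, M. Zampetakis. Learning mixture models via efficient high-dimensional sparse Fourier transforms. arXiv:2601.05157, 2026.
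12. R. D. Martin, V. J. Yohai. Influence functionals for time series. *Ann. Statist.* 14 (1986), 781–818.
13. W. Rudin. *Fourier Analysis on Groups.* Interscience, 1962.
14. J. I. Yellott, G. J. Iverson. Uniqueness properties of higher-order autocorrelation functions. *J. Opt. Soc. Amer. A* 9 (1992), 388–404.
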